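\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\wh}{\widehat{\omega}}
\newcommand{\wt}{\widetilde{\omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vect}{vec}

\title{Variable Selection for Feature-Based Newsvendor\\ without a Demand Model}
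\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing the best $d$ features for a newsvendor policy is NP-hard. Known guarantees for tractable methods either restrict how demand depends on the features, or let the number of selected features grow polynomially with the required accuracy. We show that neither is needed. For Gaussian features with condition number $\kappa$ and an arbitrary conditional law of demand, we give a polynomial-time algorithm that comes within $\epsilon$ of the out-of-sample cost of the best $d$-feature linear policy and uses $O(\kappa d\log(1/\epsilon))$ features. The previous bound in this generality was $O(d/\epsilon^2)$, and we show that greedy selection can need $\Omega(d/\epsilon)$. Given the feature covariance, the number of demand observations is logarithmic in the number of candidate features. The result extends to a broad class of non-Gaussian features and to every convex Lipschitz loss. The logarithm is optimal in the statistical query model: every algorithm of polynomial complexity needs $\Omega(d\log(1/\epsilon))$ features, even when the features are independent Gaussians.
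\end{abstract}

\section{Introduction}
A feature-based newsvendor observes covariates such as prices, weather and store traffic before placing an order~\cite{BR}. Every covariate in the ordering rule has to be collected, monitored and explained. One would therefore like a rule that uses about $d$ of the $D$ available features and costs little more than the best such rule.

Yuan and Wang~\cite{YW} study this problem under a cardinality constraint. They prove that it is NP-hard and propose exact, rounding and greedy algorithms. Their statistical guarantees apply to the exact solution, and assume that demand is a sparse linear function of the features plus independent noise. They leave open the performance of greedy selection, as well as guarantees under misspecified or heavy-tailed demand.

The demand model plays a larger role here than in least squares. For squared loss, the Hessian of the risk is determined by the features, so well-conditioned features make approximate selection tractable whatever the response is. For the newsvendor, the Hessian weights each feature vector by the conditional density of demand at the order quantity. It can vanish in some directions and be unbounded in others, even for independent Gaussian features. To our knowledge, the best guarantee that holds for all demand laws uses $O(d/\epsilon^2)$ features to reach excess cost $\epsilon$~\cite{SSZ}. This leads to the following question:
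\begin{quote}
\centering{\bf If nothing is assumed about demand, how many features does an efficient algorithm need in order to match the best $d$-feature policy?}
\end{quote}
We show that the answer is $\Theta(d\log(1/\epsilon))$ for well-conditioned Gaussian features, where the lower bound is in the statistical query model.
\begin{enumerate}
\item \textbf{Approximation algorithm.} We give an algorithm that runs in time polynomial in all parameters and selects $O(\kappa d\log(1/\epsilon))$ features. Here $\kappa$ is the condition number of the features, and it does not involve demand. Greedy selection can need $\Omega(d/\epsilon)$ features even when $\kappa=1$.
\item \textbf{Statistical guarantees.} The guarantee is for out-of-sample cost and is uniform in the service level. It requires no density, moment or independence condition on demand. It covers many non-Gaussian features, discrete features at the price of a second logarithm, and all convex Lipschitz losses.
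\item \textbf{Matching lower bound.} Every statistical query algorithm of polynomial complexity needs $\Omega(d\log(1/\epsilon))$ features. With the query accuracy that corresponds to a nearly linear sample size, it needs $\Omega(d\log^2(1/\epsilon))$.
\end{enumerate}

\subsection{Related Works}
\noindent\textbf{Newsvendor and Quantile Regression.}
Learning a linear newsvendor policy is a quantile regression problem~\cite{BR}. The standard theory of sparse quantile regression assumes a sparse linear conditional quantile and a conditional density that is bounded below near it~\cite{BC,YW}. We make neither assumption. In our setting the optimal order may be a dense or nonlinear function of the features, and the best sparse policy need not be unique.

\medskip\noindent\textbf{Variable Selection.}
Shalev-Shwartz, Srebro and Zhang~\cite{SSZ} match a predictor $\omega^*$ using $O(\|\omega^*\|_1^2/\epsilon^2)$ features for Lipschitz losses and $O(\|\omega^*\|_1^2/\epsilon)$ for smooth losses. They obtain logarithmic dependence on $1/\epsilon$ when the \emph{objective} is also strongly convex. Axiotis and Sviridenko~\cite{AS} need only $O(\kappa'd)$ features, where $\kappa'$ is the restricted condition number of the objective. Lin, Mirrokni and Woodruff~\cite{LMW} show that the exponent of $\kappa'$ is optimal under a small-set expansion hypothesis. In our setting $\kappa'$ may be infinite. Smoothing the loss and adding a ridge term makes it of order $\epsilon^{-2}$, which returns the bound $d/\epsilon^2$. Rounding guarantees for sparse ridge problems appear in~\cite{XD,YL,YW}. Without a condition on the features, even very weak approximations are intractable~\cite{FKT}.

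Kelner, Koehler, Meka and Rohatgi~\cite{KKMR1,KKMR2} study well-specified sparse least squares when the covariance has a few outlying eigenvalues. We share their idea that a few degenerate directions implicate only a few coordinates. In our problem the degenerate directions are created by demand, and second moments do not reveal all of them.

\medskip\noindent\textbf{Techniques.}
We use convolution smoothing of the quantile loss~\cite{FGH}, Maurey's random sparsification~\cite{Pisier}, and the semidefinite relaxation of sparse PCA~\cite{dAsp}. We also use volumetric spanners~\cite{BMV} and the peeling method for robust coresets~\cite{AHY}. Gaussian reweighting is used for clustering in~\cite{BV}, and a decomposition into well-conditioned parts appears in~\cite{DKT}. Our lower bound follows the moment-matching method of~\cite{DKS,DKPZ}. The main new ingredients are Theorems~\ref{thm:round} and~\ref{thm:screen}.

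\medskip\noindent\textbf{Notations.}
We write $\omega[j]$ for a coordinate of $\omega$, and $\omega_T$ for $\omega$ with the coordinates outside $T\subseteq[D]$ set to zero. The standard normal density and distribution function are $\phi$ and $\Phi$. Distances to subspaces are Euclidean, and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic operations. Evaluations of $\exp$ and $\Phi$, and eigendecompositions, are treated as polynomial-time primitives.

\section{Problem Setup}\label{sec:setup}
Let $X\in\R^D$ be the features, $Y$ the demand, and $b,h>0$ the unit shortage and holding costs. Put $\tau=b/(b+h)$ and $\rho(u)=\tau u_++(1-\tau)(-u)_+$. The risk of the policy $x\mapsto\omega^\top x+c$ is
\[
\cR(\omega,c)=(b+h)\,\E\big[\rho(Y-\omega^\top X-c)-\rho(Y)\big].
\]
If $\E|Y|<\infty$, this is the expected newsvendor cost minus a constant. The subtraction makes the risk finite for every demand law. We also allow $Y=\pm\infty$, with the integrand read as a limit. For a scale $B>0$, the benchmark is
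\[
\OPT_d=\min\big\{\cR(\omega,c):\ \|\omega\|_0\le d,\ \|\omega\|_2\le B,\ |c|\le B\big\}.
\]
From i.i.d.\ copies of $(X,Y)$, we seek a sparse policy with risk at most $\OPT_d+(b+h)B\epsilon$. The conditional law of $Y$ given $X$ is arbitrary. Our only assumption concerns $X$.

\begin{assumption}[Structure of Features]\label{as:main}
A matrix $\Sigma$ and numbers $\kappa,M\ge1$ are given such that:
\begin{enumerate}
\item $\kappa^{-1}I\preceq\Sigma\preceq I$;
\item for every symmetric $A$ with $\Sigma^{-1}+MA\succ0$,
\begin{equation}\label{eq:mgf}
\E\exp(-X^\top AX/2)\le 2\det(I+M\Sigma A)^{-1/(2M)}.
\end{equation}
\end{enumerate}
\end{assumption}

Condition~\eqref{eq:mgf} compares quadratic forms of $X$ with those of a Gaussian vector. To give examples, say that a centered vector $U$ has the \emph{Hanson--Wright property} with constant $K\ge1$ if
\begin{equation}\label{eq:HW}
\log\E\exp(U^\top AU-\tr A)\le K^2\|A\|_F^2\quad\text{for all symmetric $A$ with }\|A\|_{\rm op}\le 1/K.
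\end{equation}
Up to the constant, this is the usual Hanson--Wright tail bound for an isotropic vector. It holds with $K$ independent of $D$ for isotropic vectors with independent sub-Gaussian coordinates~\cite{RV1}, and more generally under convex concentration~\cite{Adam}.

\begin{proposition}[Admissible Features]\label{prop:examples}
\leavevmode
\begin{enumerate}
\item If $X\sim\cN(0,\Sigma)$, then \eqref{eq:mgf} holds with $M=1$.
\item Let $X=\Sigma^{1/2}U$, where $U$ satisfies \eqref{eq:HW}. Suppose that for some $\Lambda\ge1$ and all $m$, every $m$-dimensional orthogonal projection of $U$ has density at most $\Lambda^m$. Then \eqref{eq:mgf} holds with $M=CK^2\log(2K\Lambda)$.
\item In both cases, let $\widehat\Sigma$ be the sample second-moment matrix of $CK^2D^2/\delta$ feature vectors, where $K=C$ in case~(I). With probability at least $1-\delta$, we have $\Sigma/2\preceq\widehat\Sigma\preceq2\Sigma$, and \eqref{eq:mgf} holds with $(\widehat\Sigma,2M)$ in place of $(\Sigma,M)$.
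\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:examples}. The density condition in~(II) holds for independent coordinates with bounded densities~\cite{RV2}. By~(III), an unknown covariance can be replaced by an estimate that uses no demand observations.

\begin{remark}[The Scale $B$]
Suppose that $X\sim\cN(0,\Sigma)$ and $\E|Y|<\infty$. Shift $Y$ so that the best featureless order is $0$, and let $R_0$ be its expected cost. Any policy that is at least as good satisfies $\min\{b,h\}\,\E|\omega^\top X+c|\le2R_0$. Hence the norm constraints in $\OPT_d$ do not change its value once $B\ge3\sqrt\kappa R_0/\min\{b,h\}$.
\end{remark}

Greedy selection repeatedly adds the feature that gives the lowest risk after refitting. The next result concerns the greedy algorithm of~\cite{YW}, run on the population risk with no ridge term. It is proved in Appendix~\ref{app:greedy}.

\begin{proposition}[Limitation of Greedy Selection]\label{prop:greedy}
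Let $b+h=B=1$ and $N\ge d\ge2$. There is a demand law over $X\sim\cN(0,I_{d+N})$ for which the greedy policy with $N$ features has risk at least
\[
\OPT_d+\phi(\Phi^{-1}(\tau))\,\frac{d}{50N}.
\]
\end{proposition}

Section~\ref{sec:alg} develops our algorithm, Section~\ref{sec:stat} states its guarantee, and Section~\ref{sec:lower} gives the lower bounds.

\section{Polynomial-Time Approximation Algorithm}\label{sec:alg}
By rescaling we take $b+h=B=1$. We search for the intercept on a grid and absorb it into $Y$, so in this section $\cR(\omega)=\cR(\omega,0)$. Let $\omega^*$ be the unknown $d$-sparse slope that we wish to match.

The algorithm maintains a small set $T$ and a radius $a$ with $\|\omega^*_{T^c}\|_2\le a$. In each phase it solves a convex relaxation and rounds the solution. Either the rounded policy is nearly as good as $\omega^*$, or the phase produces a new set $T$ for which the radius is halved.

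\subsection{Smoothed Relaxation with Randomized Rounding}
Fix $T\subseteq[D]$, $a\in(0,1]$ and an integer $k\ge d$. Define
\[
\cK(T,a)=\big\{\omega:\ \|\omega\|_2\le1,\ \|\omega\|_1\le\sqrt d,\ \|\omega_{T^c}\|_1\le a\sqrt d\big\},\qquad \sigma=4a\sqrt{d/k}.
\]
We minimize over $\cK(T,a)$ the risk with $\rho$ replaced by $\rho_\sigma(u)=\E\rho(u+\sigma G)$, where $G\sim\cN(0,1)$. For a point $\wh\in\cK(T,a)$, put
\begin{equation}\label{eq:q}
r=Y-\wh^\top X,\qquad \psi=\rho_\sigma'(r)=\tau-\Phi(-r/\sigma),\qquad q=\Phi(-|r|/\sigma).
\end{equation}
The weight $q$ picks out the observations whose demand is close to the order quantity. We call $\wh$ \emph{$\eta$-stationary} if $\E[\psi X]^\top(\omega-\wh)\le\eta$ for all $\omega\in\cK(T,a)$.

To round $\wh$, let $\theta=a\sqrt d/k$. Keep the coordinates in $T$ and those of magnitude at least $\theta$. Replace every other coordinate, independently, by $\theta\,\mathrm{sign}(\wh[j])$ with probability $|\wh[j]|/\theta$ and by $0$ otherwise. If more than $3k$ coordinates are rounded up, return the zero vector instead. The result $\wt$ satisfies
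\begin{equation}\label{eq:size}
\|\wt\|_0\le|T|+4k,\qquad\|\wt\|_2^2\le1+3k\theta^2\le4 .
\end{equation}

\begin{theorem}[Rounding Inequality]\label{thm:round}
Suppose Assumption~\ref{as:main} holds, $L\ge1$ and $k\ge MdL$. If $\wh$ is $\eta$-stationary, then for every $\omega^*\in\cK(T,a)$,
\[
\E\cR(\wt)-\cR(\omega^*)\le\eta+Ce^{-L}+6\sigma\sqrt L\,\E q-\E\big[q\,|(\wh-\omega^*)^\top X|\big].
\]
\end{theorem}

The proof is in Appendix~\ref{app:round}. The same weight $q$ appears in the last two terms. Rounding is costly only on observations near the kink of the loss, and on those observations any policy that differs from $\wh$ also pays. So if rounding fails, $\omega^*$ and $\wh$ place almost the same orders under the weight $q$.

\subsection{Feature Screening by Gaussian Reweighting}
It does not follow that $\omega^*$ is close to $\wh$. For example, $q$ may be concentrated on a thin slab orthogonal to $\wh-\omega^*$. The next theorem shows that we can still locate the large coordinates of $\omega^*$.

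\begin{theorem}[Screening under an Arbitrary Weight]\label{thm:screen}
Suppose Assumption~\ref{as:main} holds. Let $q=q(X,Y)\in[0,1]$ be computable in polynomial time, let $\|\wh\|_2\le1$ and $\|\wh\|_1\le\sqrt d$, and let $\mu,\zeta,\delta\in(0,1/2)$. Using $n=d^4\log(D/\delta)\poly(\kappa,M,1/\mu,1/\zeta)$ samples and $\poly(n,D)$ time, one can compute a set $T$ for which the following hold with probability at least $1-\delta$.
\begin{enumerate}
\item $|T|\le CMd\log(1/\mu)$.
\item If $\E q\ge4\mu$, then every $\omega$ with $\|\omega\|_0\le d$ and $\|\omega\|_2\le1$ satisfies
\[
\|\omega_{T^c}\|_2\le C_1\sqrt{\kappa M}\;\frac{\E[q\,|(\wh-\omega)^\top X|]}{\E q}+\zeta,\qquad C_1=2500 .
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:screen}, has three steps. First, a local search finds a Gaussian-shaped function that correlates well with $q$. Approximate first- and second-order optimality control the second and fourth moments of the reweighted features. This gives a part of $q$ on which linear forms are large in absolute mean, apart from a subspace of dimension $O(M\log(1/\mu))$. Second, all $d$-sparse vectors near an $m$-dimensional subspace are nearly supported on one set of $6dm$ coordinates. Third, we split most of $q$ into such parts and take a majority vote among their coordinate sets.

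Algorithm~\ref{alg:main} combines the two theorems. In it, $C_2$ is a sufficiently large absolute constant. The set $T$ is replaced in each phase, so features do not accumulate.

\begin{algorithm}[ht]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Rounding and Screening}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Samples of $(X,Y)$, budget $d$, accuracy $\epsilon$, confidence $\delta$, and $(\Sigma,\kappa,M)$
\STATE Set $L=\log(C_2/\epsilon)$ and $k=\lceil C_2\kappa MdL\rceil$
\FOR{each $c$ in an $(\epsilon/4)$-grid of $[-1,1]$, with $Y-c$ in place of $Y$}
\STATE Set $T=\emptyset$
\FOR{$t=0,1,\ldots,\lceil\log_2(8/\epsilon)\rceil$}
\STATE Set $a=2^{-t}$ and find an $(\epsilon/16)$-stationary point $\wh\in\cK(T,a)$
\STATE Draw $\lceil C_2\sqrt M\epsilon^{-1}\log(2/\delta)\rceil$ independent roundings $\wt$ and store the pairs $(\wt,c)$
\STATE Replace $T$ by the set of Theorem~\ref{thm:screen}, with $q$ from \eqref{eq:q} and $\mu=\zeta=\epsilon/32$
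\ENDFOR
\ENDFOR
\STATE Estimate the risk of each stored policy to within $\epsilon/8$
\RETURN the stored policy with the smallest estimate
\end{algorithmic}
\end{algorithm}

\section{Statistical Performance Guarantees}\label{sec:stat}
The following is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Model-Free Out-of-Sample Guarantee]\label{thm:main}
Suppose Assumption~\ref{as:main} holds, and let $\epsilon,\delta\in(0,1/2)$. Algorithm~\ref{alg:main} uses
\[
n=d^4\log(D/\delta)\cdot\poly(\kappa,M,1/\epsilon)
\]
samples and $\poly(n,D)$ time. For every conditional law of demand, with probability at least $1-\delta$, its output $(\wh_n,\widehat c_n)$ satisfies $\|\wh_n\|_2\le2B$,
\[
\|\wh_n\|_0\le C\kappa M\,d\log(1/\epsilon),\qquad\text{and}\qquad \cR(\wh_n,\widehat c_n)\le\OPT_d+(b+h)B\epsilon .
\]
\end{theorem}

For the Gaussian design $\Sigma[i,j]=0.5^{|i-j|}$ in the experiments of~\cite{YW}, we may take $M=1$ and $\kappa=9$ after rescaling. The next two corollaries are proved in Appendix~\ref{app:cor}. The first needs no density, so it covers, for example, independent random signs and their well-conditioned linear images.

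\begin{corollary}[Discrete Features]\label{cor:discrete}
Let $X=\Sigma^{1/2}U$, where $\kappa^{-1}I\preceq\Sigma\preceq I$ and $U$ satisfies \eqref{eq:HW}. If Algorithm~\ref{alg:main} is run on slightly perturbed features, the conclusion of Theorem~\ref{thm:main} holds for the original features with $M=CK^2\log(K/\epsilon)$. For constant $K$, it selects $O(\kappa d\log^2(1/\epsilon))$ features.
\end{corollary}

\begin{corollary}[General Losses]\label{cor:loss}
Let $\ell(y,z)$ be convex and $1$-Lipschitz in $z$, with an efficiently computable right derivative. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:discrete} hold for the risk $\E[\ell(Y,\omega^\top X+c)-\ell(Y,0)]$, with $b+h$ replaced by $2$.
\end{corollary}

In particular, the logarithmic bound holds for support vector machines and logistic regression with arbitrary labels.

\section{Computational Lower Bounds}\label{sec:lower}
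By uniform convergence, exhaustive search reaches excess risk $\epsilon$ with exactly $d$ features and polynomially many samples. Any need for more features is therefore computational. We prove such a need in the statistical query model~\cite{Kearns,FGRVX}.

In this model an algorithm adaptively submits functions $\chi(x,y)\in[-1,1]$. It receives $\E\chi(X,Y)$ up to an adversarial error, whose bound is called the \emph{tolerance}. Tolerance $n^{-1/2}$ corresponds to $n$ samples, and all other computation is free. Algorithm~\ref{alg:main} uses the data only to estimate means of functions with polynomially bounded second moments. After these functions are clipped, it is a statistical query algorithm with polynomially many queries and inverse-polynomial tolerance.

\begin{theorem}[Necessity of Extra Features]\label{thm:lower}
Fix $\tau\in(0,1)$ and let $b+h=B=1$. There is a constant $C_\tau$ with the following property. Fix integers $\alpha\ge1$, $j\ge2$ and a number $\nu\in(0,1/4)$. Let $d$ be sufficiently large, $D=2\alpha d$, and $X\sim\cN(0,I_D)$. Consider either of the regimes
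\begin{enumerate}
\item $\epsilon=\exp(-C_\tau\alpha j)$ and tolerance $d^{-j/4}$;
\item $\epsilon=\exp(-C_\tau\sqrt\alpha)$ and tolerance $d^{-3/4+2\nu}$.
\end{enumerate}
For every algorithm that makes at most $\exp(d^\nu)$ queries, there are a demand law and valid answers under which it returns a policy with $\|\omega\|_0\le\alpha d$ and $\cR(\omega,c)\le\OPT_d+\epsilon$ with probability less than $1/2$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Suppose that the number of queries and the inverse tolerance are at most $f(\epsilon)D^{s}$, for some function $f$ and a fixed integer $s\ge1$. Part~(I) with $j=4s+1$ shows that $\Omega_\tau(d\log(1/\epsilon)/s)$ features are needed. Thus the dependence on $\epsilon$ in Theorem~\ref{thm:main} is optimal, even if the running time may depend arbitrarily on $\epsilon$. Part~(II) shows that, in this model, the optimal number of features cannot be reached at the accuracy of $d^{3/2-4\nu}$ samples.

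\section{Conclusion}
For well-conditioned Gaussian features, $O(d\log(1/\epsilon))$ features suffice to match the best $d$-feature newsvendor policy in polynomial time, whatever the demand. No statistical query algorithm of polynomial complexity improves this order.

Some questions remain. The sample size needed for the optimal number of features lies between about $d^{3/2}$ and $d^4$. We do not know whether the second logarithm for discrete features is necessary, or whether a restricted eigenvalue condition can replace Assumption~\ref{as:main}(I). Finally, we have not optimized our constants or exponents, and the screening step would have to be simplified for practical use.

\appendix
\section*{Appendix}
Throughout the appendix, $b+h=B=1$. Let $P$ be an orthogonal projection of rank $m$. Since $\Sigma\preceq I$, the choice $A=-P/(2M)$ in \eqref{eq:mgf} gives
\begin{equation}\label{eq:proj}
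\E\exp\big(\|PX\|_2^2/(4M)\big)\le2\cdot2^{m/(2M)}.
\end{equation}
The case $m=1$ implies
\begin{equation}\label{eq:mom}
\big(\E|u^\top X|^{16}\big)^{1/16}\le C\sqrt M\,\|u\|_2\qquad\text{for all }u\in\R^D.
\end{equation}
In particular, $\cR$ is $C\sqrt M$-Lipschitz in $\omega$.

All estimates are made in rounds, each with fresh samples. By the median-of-means method, $O(v\eta^{-2}\log(N/\delta'))$ samples estimate the means of $N$ functions with second moments at most $v$ to within $\eta$, except with probability $\delta'$. We take $\delta'$ to be the allowed failure probability divided by the number of rounds. We then argue on the event that all estimates are accurate.

\section{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
Condition~\eqref{eq:mgf} is preserved by linear changes of coordinates, so we may take $\Sigma=I$. In Parts~(I) and~(II) we prove it without the leading factor $2$. Part~(I) is the Gaussian integral.

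For Part~(II), let $M\ge4K^2$, $a_0=1/(4K^2)$ and $A\succ-I/M$. Split each eigenvalue $a$ of $A$ into $a'=\min\{a,a_0\}$ and $a''=a-a'$, and write $A=A'+A''$ accordingly. By \eqref{eq:HW} and the density bound,
\[
\E e^{-U^\top A'U}\le\prod_a e^{-a'+K^2a'^2},\qquad \E e^{-U^\top A''U}\le\prod_{a:\,a''>\pi\Lambda^2}\Lambda\sqrt{\pi/a''}.
\]
By the Cauchy--Schwarz inequality, it suffices to show for every $a>-1/M$ that
\begin{equation}\label{eq:eig}
\tfrac1M\log(1+Ma)\le a'-K^2a'^2+\tfrac12\log z,\qquad z=\max\{1,a''/(\pi\Lambda^2)\}.
\end{equation}
For $a\le a_0$, this follows from $\log(1+x)\le x-x^2/(2+2x_+)$ and $1/M+a_0\le1/(2K^2)$. For $a>a_0$, the right side of \eqref{eq:eig} equals $3/(16K^2)+\frac12\log z$, while $1+Ma\le M(2+a'')\le6M\Lambda^2z$. So \eqref{eq:eig} holds once $M^{-1}\log(6M\Lambda^2)\le3/(16K^2)$. This is true for $M=CK^2\log(2K\Lambda)$.

For Part~(III), a second-order expansion of \eqref{eq:HW} shows that $\E UU^\top=I$ and that each entry of $UU^\top$ has variance at most $2K^2$. By Markov's inequality, $\|\widehat\Sigma-I\|_F\le1/4$ with probability at least $1-\delta$. Then $\widehat\Sigma^{-1}=I+E$ with $\|E\|_F\le1/2$. If $I+E+2MA\succ0$, then $I+MA$ is the average of this matrix and $I-E\succ0$. Concavity of $\log\det$ gives
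\[
\det(I+MA)^2\ge\det(I+2M\widehat\Sigma A)\det(I-E^2)\ge\tfrac34\det(I+2M\widehat\Sigma A).
\]
Together with the bound from Parts~(I) and~(II), this proves the claim.\qed

\section{Proof of Proposition~\ref{prop:greedy}}\label{app:greedy}
Let $\omega^*$ equal $d^{-1/2}$ on the first $d$ coordinates and $0$ elsewhere. Let $u$ equal $\vartheta=\sqrt d/(4N)$ on the last $N$ coordinates and $0$ elsewhere. Put $v=\omega^*-u$ and $\vartheta_0^2=N\vartheta^2=d/(16N)$. Given $X$, set $Y=(\omega^*)^\top X$ with probability $\exp(-(v^\top X)^2/(2\vartheta_0^2))$. Otherwise set $Y=-t$ or $Y=t$, with probabilities $\tau$ and $1-\tau$.

The second case contributes to the risk a constant plus a term between $0$ and $\E(|\omega^\top X+c|-t)_+$. We first ignore this term. The first case has probability $p=\vartheta_0/\sqrt{1+2\vartheta_0^2}\ge\vartheta_0/2$. Conditionally on it, $X\sim\cN(0,(I+vv^\top/\vartheta_0^2)^{-1})$. With the best intercept, the risk of $\omega$ therefore exceeds that of $(\omega^*,0)$ by $p\,\phi(\Phi^{-1}(\tau))\,s(\omega)$, where
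\[
s(\omega)^2=\min_{z\in\R}\ \|\omega^*-\omega-zv\|_2^2+\vartheta_0^2z^2.
\]
Consider a support that omits a fraction $f>0$ of the first $d$ coordinates and $i$ of the last $N$. The least value of $s^2$ on it is
\[
\min_z\ f(1-z)^2+(N+i)\vartheta^2z^2=\Big(\frac1f+\frac1{(N+i)\vartheta^2}\Big)^{-1}.
\]
When $f=1$, adding one of the first $d$ coordinates raises the sum in parentheses by $1/(d-1)\le2/d$. Adding one of the last $N$ raises it by at least $1/(4N^2\vartheta^2)=4/d$. Hence the first $N$ greedy steps select the last $N$ coordinates. At that point $s^2\ge\vartheta_0^2/2$, so the excess risk is at least $\phi(\Phi^{-1}(\tau))\,d/(48N)$.

The ignored term is nonnegative and tends to $0$ pointwise as $t\to\infty$. So the optimal excess risk on each of the finitely many supports converges to the value computed above. The strict comparisons, and the bound with $50$ in place of $48$, therefore hold for large finite $t$.\qed

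\section{Proof of Theorem~\ref{thm:round}}\label{app:round}
We first bound $\cR(\wh)-\cR(\omega^*)$. By \eqref{eq:q}, $\psi=\tau-q$ if $r\ge0$, and $\psi=\tau-1+q$ if $r<0$. Since $q\le1/2$, it follows that $\rho(u)\ge\psi u+q|u|$ for all $u$, with equality at $u=r$. Put $Z=(\wh-\omega^*)^\top X$. Then
\[
\rho(r+Z)-\rho(r)\ge\psi Z+q\,(|r+Z|-|r|)\ge\psi Z+q|Z|-2q|r|.
\]
The resulting inequality also holds for $Y=\pm\infty$, where $q=0$ and $q|r|$ is read as $0$. Stationarity gives $\E[\psi Z]\ge-\eta$. Splitting at $|r|=\sigma\sqrt{2L}$ and using $x\Phi(-x)\le\phi(x)$ gives $q|r|\le\sigma\sqrt{2L}\,q+\sigma e^{-L}$. Hence
\begin{equation}\label{eq:r1}
\cR(\wh)-\cR(\omega^*)\le\eta+2\sigma\sqrt{2L}\,\E q+2\sigma e^{-L}-\E[q|Z|].
\end{equation}

Next we bound the cost of rounding. Let $\bar\omega$ and $\bar\omega'$ be independent roundings of $\wh$, without the final replacement by zero. Both have mean $\wh$. Let $J$ be the set of coordinates on which they differ, and let $W=(\bar\omega'-\bar\omega)^\top X$. Conditionally on $(X,Y)$, Jensen's inequality gives $\E\rho(Y-\bar\omega^\top X)\le\E\rho(r+W)$. Conditionally also on $J$, the variable $W$ is a sum of the terms $\theta X[j]$, $j\in J$, with independent uniform signs. Put $v=\theta\|X_J\|_2$. By the symmetry of $W$ and Hoeffding's inequality,
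\[
\E[\rho(r+W)-\rho(r)]=\E(W-|r|)_+\le\int_{|r|}^\infty e^{-x^2/(2v^2)}\,dx\le3\sigma q+2v\,\mathbf 1\{v>\sigma\}.
\]
Since $\sigma=4\theta\sqrt k$ and $k\ge M$, we have $v\mathbf 1\{v>\sigma\}\le\sigma\exp((\|X_J\|_2^2-16k)/(4M))$. The set $J$ is independent of $X$, and $|J|$ is a sum of independent Bernoulli variables with total mean at most $2k$. Therefore $\E\,2^{|J|/(2M)}\le\exp(2k(2^{1/(2M)}-1))\le e^{k/M}$. By \eqref{eq:proj},
\[
\E[v\mathbf 1\{v>\sigma\}]\le2\sigma e^{-3k/M}\le2\sigma e^{-L}.
\]
It follows that
\begin{equation}\label{eq:r2}
\E\cR(\bar\omega)-\cR(\wh)\le3\sigma\,\E q+4\sigma e^{-L}.
\end{equation}

Finally, let $N$ be the number of coordinates rounded up. Then $\E e^N\le e^{2k}$, and $\|\bar\omega\|_2\le1+\sqrt{N/k}\le3e^{N-3k}$ when $N>3k$. By the Lipschitz bound on $\cR$, the replacement by zero changes the expected risk by at most $C\sqrt Me^{-k}\le Ce^{-L}$. Adding this to \eqref{eq:r1} and \eqref{eq:r2} proves the theorem, since $\sigma\le4$ and $2\sqrt{2L}+3\le6\sqrt L$.\qed

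\section{Proof of Theorem~\ref{thm:screen}}\label{app:screen}
We need three lemmas. The first tests a quadratic form from entrywise estimates.

\begin{lemma}[Testing a Quadratic Form]\label{lem:sdp}
Let $H$ be a symmetric $N\times N$ matrix, and suppose we are given a symmetric $\widehat H$ whose entries are within $\eta$ of those of $H$. In polynomial time we can list $N$ vectors such that either some listed $y$ has $y^\top Hy>0$, or $y^\top Hy\le3\eta\|y\|_1^2$ for all $y\in\R^N$.
\end{lemma}
\begin{proof}
Maximize $\langle\Pi,\widehat H\rangle$ to within $\eta$ over $\Pi\succeq0$ with $\sum_{i,j}|\Pi[i,j]|\le1$, and list the eigenvectors of the solution $\Pi$. If some $y$ with $\|y\|_1=1$ has $y^\top Hy>3\eta$, then the optimal value exceeds $2\eta$. Hence $\langle\Pi,\widehat H\rangle>\eta$ and $\langle\Pi,H\rangle>0$. So the form is positive at some eigenvector of $\Pi$.
\end{proof}

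\begin{lemma}[Extracting a Regular Part]\label{lem:piece}
Let $q\in[0,1]$ satisfy $\E q\ge\mu$. Put $\zeta_0=\zeta/(32\sqrt\kappa)$ and $R=CM/(\mu\zeta_0)$ with $C$ large. We can compute a weight $p$ with $0\le p\le q$ and $\E p\ge\mu/(2R)$, and a subspace $V$ with $\dim V\le2M\log_2(2/\mu)$, such that
\begin{equation}\label{eq:piece}
\dist(\Delta,V)\le104\sqrt{\kappa M}\,\frac{\E[p\,|\Delta^\top X|]}{\E p}+\frac\zeta4\qquad\text{whenever }\|\Delta\|_1\le2\sqrt d,\ \|\Delta\|_2\le2.
\end{equation}
This takes $O(M\log(1/\mu))$ rounds. Each round estimates $\poly(D)$ means, with second moments $\poly(M/\mu)$, to accuracy $d^{-2}/\poly(\kappa,M,1/\mu,1/\zeta)$.
\end{lemma}
\begin{proof}
\emph{Step 1: Gaussian weights.} Let $\beta=1/(8M)$. For $\Gamma\succ0$ define
\[
g_\Gamma(x)=\det(\Sigma\Gamma^{-1})^{\beta}\exp\big(-\beta x^\top(\Gamma^{-1}-\Sigma^{-1})x\big),\qquad\Psi(\Gamma)=\E[q\,g_\Gamma(X)],
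\]
and write $\E_\Gamma F=\E[q\,g_\Gamma F]/\Psi(\Gamma)$. Let $\lambda_1,\ldots,\lambda_D$ be the eigenvalues of $\Sigma^{1/2}\Gamma^{-1}\Sigma^{1/2}$. Apply \eqref{eq:mgf} with $A=(\Gamma^{-1}-\Sigma^{-1})/M$, and then with a quarter of this matrix. This gives
\begin{equation}\label{eq:g}
\E g_\Gamma^4\le2,\qquad \E g_\Gamma\le2\prod_{i}\Big(\frac{4\lambda_i^{1/4}}{3+\lambda_i}\Big)^{1/(2M)}.
\end{equation}
Each ratio in the product is at most $1$, and it is less than $1/2$ if $\lambda_i\ge16$. Let $V_0$ be the span of the eigenvectors with $\lambda_i\ge16$, and let $V=\Sigma^{-1/2}V_0$. If $\Psi(\Gamma)\ge\mu$, then \eqref{eq:g} gives $\dim V\le2M\log_2(2/\mu)$. Moreover, for every $\Delta$,
\begin{equation}\label{eq:dist}
\Delta^\top\Gamma\Delta\ge\dist(\Sigma^{1/2}\Delta,V_0)^2/16\ge\dist(\Delta,V)^2/(16\kappa).
\end{equation}

\emph{Step 2: improving directions.} Let $W$ be symmetric and normalized so that $\|\Gamma^{1/2}W\Gamma^{1/2}\|_F=1$. Put $Q_W=X^\top WX-\tr(\Gamma W)$. For $|t|\le1/2$, let $\Gamma_t=(\Gamma^{-1}+tW)^{-1}\succ0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
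\[
\frac{\Psi(\Gamma_t)}{\Psi(\Gamma)}=\det(I+t\Gamma W)^\beta\,\E_\Gamma e^{-\beta tX^\top WX}\ge e^{-\beta t^2}\,\E_\Gamma e^{-\beta tQ_W}.
\]
Call $W$ \emph{improving} if $\E_\Gamma Q_W\le-1/4$ or $\E_\Gamma Q_W^2\ge64M$. In the first case, $t=1/8$ gives a ratio of at least $e^{\beta/64}$ by Jensen's inequality. In the second case, $\cosh x\ge1+x^2/2$ shows that the average ratio over $t=\pm1/2$ is at least $e^{-\beta/4}(1+\beta)\ge1+\beta/2$. So for an improving $W$, some $t\in\{1/8,\pm1/2\}$ multiplies $\Psi$ by at least $1+\beta/64$.

\emph{Step 3: local search.} Start from $\Gamma=\Sigma$, where $\Psi=\E q\ge\mu$. At a point with $\Psi(\Gamma)\ge\mu$, form a list of directions as follows.

By \eqref{eq:mom} and \eqref{eq:g}, there is an absolute constant $C_3$ with $\E_\Gamma(y^\top X)^2\le C_3M/\mu$ for all unit $y$. If $\Gamma$ has an eigenvalue $\lambda>2C_3M/\mu$, with unit eigenvector $y$, then $W=yy^\top/\lambda$ is improving, and we list it. Otherwise the entries of $\Gamma$ are at most $2C_3M/\mu$ in magnitude. In that case put $\varphi=\vect(XX^\top-\Gamma)$ and estimate the entries of
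\[
H_1=\E\big[q\,g_\Gamma\,(\tfrac34\Gamma-XX^\top)\big],\qquad H_2=\E\big[q\,g_\Gamma\,(\varphi\varphi^\top-64M\,\Gamma\otimes\Gamma)\big]
\]
to within $\eta=\mu\zeta_0^4/(48d^2)$. The integrands have second moments $\poly(M/\mu)$, by \eqref{eq:mom} and \eqref{eq:g}. Apply Lemma~\ref{lem:sdp} to both matrices.
\begin{itemize}
\item For each vector $y$ obtained from $H_1$, list $W=yy^\top/(y^\top\Gamma y)$. It is improving if $y^\top H_1y>0$.
\item For each vector $y=\vect(W_0)$ obtained from $H_2$, list the normalized symmetric part of $W_0$, if it is nonzero. Symmetrization preserves $y^\top\varphi$ and does not increase $\|\Gamma^{1/2}W_0\Gamma^{1/2}\|_F^2=y^\top(\Gamma\otimes\Gamma)y$. So if $y^\top H_2y>0$, this direction exists and is improving.
\end{itemize}
Estimate $\Psi$ to within $\beta\mu/1024$ at $\Gamma$, and at $\Gamma_t$ for all listed $W$ and $t\in\{1/8,\pm1/2\}$. Move to the point with the largest estimate if this estimate is at least $1+\beta/128$ times the estimate at $\Gamma$. Otherwise stop.

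By Step~2, the search moves whenever the list contains an improving direction. Each move multiplies $\Psi$ by at least $1+\beta/256$. Since $\Psi\le2$, the search stops after $O(M\log(1/\mu))$ moves.

\emph{Step 4: moments at the final point.} At the final $\Gamma$ no listed direction is improving. So the second alternative of Lemma~\ref{lem:sdp} holds for both $H_1$ and $H_2$. Fix $\Delta$ as in \eqref{eq:piece}, and put $Z=\Delta^\top X$ and $s=(\Delta^\top\Gamma\Delta)^{1/2}$. Taking $y=\Delta$ and $y=\vect(\Delta\Delta^\top)$ gives
\[
\E_\Gamma Z^2\ge\tfrac34s^2-\tfrac14\zeta_0^4,\qquad\E_\Gamma(Z^2-s^2)^2\le64Ms^4+\zeta_0^4.
\]
If $s\ge\zeta_0$, then $\E_\Gamma Z^2\ge s^2/2$ and $(\E_\Gamma Z^4)^{1/2}\le(\sqrt{65M}+1)s^2$. H\"older's inequality then gives
\[
\E_\Gamma|Z|\ge\frac{(\E_\Gamma Z^2)^{3/2}}{(\E_\Gamma Z^4)^{1/2}}\ge\frac{s}{26\sqrt M}.
\]
So for every value of $s$ we have $\E_\Gamma|Z|\ge(s-\zeta_0)/(26\sqrt M)$.

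\emph{Step 5: truncation.} Let $p=q\min\{1,g_\Gamma/R\}$. Then $0\le qg_\Gamma/R-p\le g_\Gamma^2/R^2$. By \eqref{eq:mom} and \eqref{eq:g}, $\E g_\Gamma^2\le2$ and $\E[g_\Gamma^2|Z|]\le C\sqrt M$. The choice of $R$ therefore gives
\[
\frac\mu{2R}\le\E p\le\frac{\Psi(\Gamma)}R,\qquad\E[p|Z|]\ge\frac{\Psi(\Gamma)}R\cdot\frac{s-2\zeta_0}{26\sqrt M}.
\]
Hence $s\le26\sqrt M\,\E[p|Z|]/\E p+2\zeta_0$. Together with \eqref{eq:dist}, this proves \eqref{eq:piece}.
\end{proof}

\begin{lemma}[Sparse Vectors near a Subspace]\label{lem:span}
Given a subspace $V\subseteq\R^D$ of dimension $m$, we can compute in polynomial time a set $T$ with $|T|\le6dm$ such that $\|\omega_{T^c}\|_2\le2\dist(\omega,V)$ for every $d$-sparse $\omega$.
\end{lemma}
\begin{proof}
We use the following result~\cite[Theorem~3.6]{BMV}. From any finite family of vectors in $\R^m$, one can select in polynomial time at most $3m$ members such that every member is a linear combination of them, with a coefficient vector of Euclidean norm at most $1$.

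Apply it to the rows of a $D\times m$ basis matrix of $V$, remove the selected rows, and repeat $2d$ times in total. This gives disjoint index sets $J_1,\ldots,J_{2d}$. Let $T$ be their union. If the rows run out, then $T=[D]$ and there is nothing to prove. Otherwise the Cauchy--Schwarz inequality gives $v[j]^2\le\|v_{J_i}\|_2^2$ for all $v\in V$, all $j\notin T$ and all $i$.

Let $S$ be the support of $\omega$. At least $d$ of the sets $J_i$ are disjoint from $S$, so $v[j]^2\le\|v_{S^c}\|_2^2/d$ for $j\notin T$. Thus $\|v_{S\setminus T}\|_2\le\|v_{S^c}\|_2\le\|\omega-v\|_2$. It follows that $\|\omega_{T^c}\|_2=\|\omega_{S\setminus T}\|_2\le2\|\omega-v\|_2$ for every $v\in V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Let $q_1=q$. At step $i$, estimate $\E q_i$ to within $\mu/2$, and stop if the estimate is below $3\mu/2$. Otherwise $\E q_i\ge\mu$. In that case apply Lemma~\ref{lem:piece} to $q_i$ to obtain $(p_i,V_i)$, and set $q_{i+1}=q_i-p_i$. Each step removes mass at least $\mu/(2R)$, so there are at most $2R/\mu$ steps. This gives the sample and time bounds.

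If no part is extracted, then $\E q<2\mu$ and we return $T=\emptyset$. Otherwise let $T_i$ be the set of Lemma~\ref{lem:span} for the subspace $V_i+\R\wh$. Estimate each $\E p_i$ to within $\mu/(4R)\le\E p_i/2$, and normalize the estimates to a probability vector $(\pi_i)$. Return
\[
T=\Big\{j:\ \sum_i\pi_i\mathbf 1\{j\in T_i\}\ge1/2\Big\}.
\]
Then $|T|\le2\max_i|T_i|\le12d\,(1+2M\log_2(2/\mu))$, which proves Part~(I).

Now suppose that $\E q\ge4\mu$. The mass that remains at the end is below $2\mu$, so $\sum_i\E p_i\ge\E q/2$ and $\pi_i\le6\,\E p_i/\E q$. Fix $\omega$ as in Part~(II). Then $\Delta=\wh-\omega$ satisfies the norm bounds in \eqref{eq:piece}. For $j\notin T$ we have $|\omega[j]|\le2\sum_i\pi_i|\omega[j]|\mathbf 1\{j\notin T_i\}$. By the triangle inequality, Lemma~\ref{lem:span} and \eqref{eq:piece},
\[
\|\omega_{T^c}\|_2\le2\sum_i\pi_i\|\omega_{T_i^c}\|_2\le4\sum_i\pi_i\dist(\Delta,V_i)\le2496\sqrt{\kappa M}\,\frac{\sum_i\E[p_i|\Delta^\top X|]}{\E q}+\zeta.
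\]
Since $\sum_ip_i\le q$, Part~(II) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent\textbf{Computation.}
We find stationary points by the Frank--Wolfe method, starting from $0$. The smoothed risk has gradient $-\E[\psi X]$. By \eqref{eq:mom} and $\rho_\sigma''\le1/\sigma$, it varies by at most $C\sqrt M$ on $\cK(T,a)$, and its second derivative along any segment in this set is at most $CM/\sigma$.

At the current point $\wh$, estimate each coordinate of $\E[\psi X]$ to within $\eta/(16\sqrt d)$. This determines $\E[\psi X]^\top(\omega-\wh)$ to within $\eta/8$ on $\cK(T,a)$. Maximize the estimated linear function over $\cK(T,a)$ to within $\eta/8$, which is a second-order cone program. If the value found is at most $\eta/2$, then $\wh$ is $\eta$-stationary. Otherwise, moving a fraction $\eta\sigma/(CM)$ of the way to the maximizer lowers the smoothed risk by at least $\eta^2\sigma/(CM)$.

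In Algorithm~\ref{alg:main} we have $a\ge\epsilon/16$, so $1/\sigma\le C\sqrt{\kappa ML}/\epsilon$. Each phase therefore takes $\poly(\kappa,M,1/\epsilon)$ Frank--Wolfe steps. There are $O(\epsilon^{-1}\log(1/\epsilon))$ phases in total. With Theorem~\ref{thm:screen}, this gives the stated sample size and running time, and all estimates are accurate with probability at least $1-\delta/2$.

\medskip\noindent\textbf{Sparsity.}
By \eqref{eq:size} and Theorem~\ref{thm:screen}(I), every stored slope has norm at most $2$ and at most $C\kappa Md\log(1/\epsilon)$ nonzero coordinates.

\medskip\noindent\textbf{Risk.}
Let $(\omega^*,c^*)$ attain $\OPT_d$, and fix a grid point $c$ with $|c-c^*|\le\epsilon/4$. Then $\cR(\omega^*,c)\le\OPT_d+\epsilon/4$. Call a phase for this $c$ \emph{valid} if $\|\omega^*_{T^c}\|_2\le a$ at its start. Call it \emph{successful} if $\E\cR(\wt,c)\le\cR(\omega^*,c)+\epsilon/4$. The first phase is valid.

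Consider a phase that is valid but not successful. Since $\omega^*$ is $d$-sparse, it lies in $\cK(T,a)$. For $C_2$ large, the term $\eta+Ce^{-L}$ in Theorem~\ref{thm:round} is at most $\epsilon/8$, and
\[
6\sigma\sqrt L=24a\sqrt{dL/k}\le\frac a{4C_1\sqrt{\kappa M}}.
\]
Theorem~\ref{thm:round} then gives
\[
\E\big[q\,|(\wh-\omega^*)^\top X|\big]+\frac\epsilon8<\frac{a}{4C_1\sqrt{\kappa M}}\,\E q .
\]
In particular $a>\epsilon/8$, so this is not the last phase. Also $\E q>\epsilon/8=4\mu$. By Theorem~\ref{thm:screen}(II), the new set satisfies
\[
\|\omega^*_{T^c}\|_2\le a/4+\epsilon/32\le a/2 .
\]
So the next phase is valid. By induction, some phase is successful.

In that phase $|\cR(\wt,c)|\le C\sqrt M$ for every rounding. By Markov's inequality, each rounding has risk at most $\E\cR(\wt,c)+\epsilon/4$ with probability at least $\epsilon/(C\sqrt M)$. The roundings do not affect later phases. So with probability at least $1-\delta/2$, some stored policy has risk at most $\OPT_d+3\epsilon/4$. The final selection loses at most $\epsilon/4$ more.\qed

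\section{Proofs of Corollaries~\ref{cor:discrete} and~\ref{cor:loss}}\label{app:cor}
For Corollary~\ref{cor:discrete}, let $s=\epsilon/12$ and $U'=\sqrt{1-s^2}\,U+sG$, where $G\sim\cN(0,I_D)$ is independent of the data. Every $m$-dimensional projection of $U'$ has density at most $s^{-m}$. Also,
\[
U'^\top AU'-\tr A=(1-s^2)(U^\top AU-\tr A)+s^2(G^\top AG-\tr A)+2s\sqrt{1-s^2}\,U^\top AG .
\]
Suppose $\|A\|_{\rm op}\le1/(CK)$, and apply H\"older's inequality with three equal exponents. The first two terms are covered by \eqref{eq:HW} for $U$ and for $G$. For the third, integrating over $G$ gives
\[
\E e^{6s\sqrt{1-s^2}\,U^\top AG}\le\E e^{5U^\top A^2U}\le e^{C\|A\|_F^2}.
\]
So $U'$ satisfies \eqref{eq:HW} with constant $CK$. By Proposition~\ref{prop:examples}(II), $X'=\Sigma^{1/2}U'$ satisfies Assumption~\ref{as:main} with $M=CK^2\log(K/\epsilon)$. Run Algorithm~\ref{alg:main} on $(X',Y)$ with accuracy $\epsilon/2$. Replacing $X'$ by $X$ changes the risk of a policy by at most $2s\|\omega\|_2$. The benchmark has norm at most $1$ and the output has norm at most $2$, so the additional loss is at most $6s=\epsilon/2$.

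For Corollary~\ref{cor:loss}, draw $Y'\in[-\infty,\infty]$ with $\Pp(Y'\le z\mid X,Y)=(1+\partial_z^+\ell(Y,z))/2$ for all real $z$. This is possible because the right derivative is nondecreasing, right-continuous and bounded by $1$ in magnitude. Take $b=h=1$. As a function of $z$, the quantity $2\,\E[\rho(Y'-z)-\rho(Y')\mid X,Y]$ vanishes at $0$ and has right derivative $\partial_z^+\ell(Y,z)$. It therefore equals $\ell(Y,z)-\ell(Y,0)$. So the risk under $\ell$ is the newsvendor risk for the demand $Y'$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\noindent\textbf{A Moment-Matching Variable.}
We use a random variable $Z_0\in[-\ell,\lambda]$, with $0<\ell\le\lambda$, whose moments of order less than $m$ equal those of $\cN(0,1)$.
\begin{itemize}
\item In regime~(I), $Z_0$ follows the Gauss--Hermite quadrature rule with $j$ nodes. Then $m=2j$, and we may take $\ell=\lambda=2\sqrt j$.
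\item In regime~(II), let $\lambda=\alpha^{1/4}$ and $\ell=1/\lambda$. Let $Z_0=\lambda$ with probability $1/(1+\lambda^2)$, and $Z_0=-\ell$ otherwise. Then $m=3$.
\end{itemize}
With $G\sim\cN(0,1)$ independent of $Z_0$, define
\[
s=\tfrac3{20}\min\{\tau,1-\tau\}\,\ell\,\Phi(-9\ell\sqrt\alpha-1)<1,\qquad p=\tfrac12se^{-\lambda^2/2},\qquad Z=\sqrt{1-s^2}\,Z_0+sG .
\]
The moments of $Z$ of order less than $m$ are also Gaussian. Given $Z_0=z_0$, the ratio of the density of $Z$ to $\phi$ at a point $z$ is
\[
\frac{\phi\big((z_0-\sqrt{1-s^2}\,z)/s\big)}{s\,\phi(z_0)}\le\frac{e^{\lambda^2/2}}s.
\]
So $Z$ has density $w\phi/p$ for a function $w:\R\to[0,1/2]$. Under $\cN(0,1)$, the function $\bar w=w-p$ is orthogonal to all polynomials of degree less than $m$, and $\E\bar w(G)^2\le1/16$. For $C_\tau$ large, we have $\epsilon<2ps$ in both regimes.

\medskip\noindent\textbf{The Demand Laws.}
For $S\subseteq[D]$ with $|S|=d$, let $\omega^S=d^{-1/2}\mathbf 1_S$. The average of these vectors is $u=\mathbf 1/(2\alpha\sqrt d)$. Write $\omega^S-u=\varrho v_S$, where $\|v_S\|_2=1$ and $\varrho^2=1-1/(2\alpha)\ge1/2$. Choose $t>0$ with $\E(|G|-t)_+\le ps$.

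Under the law $\Pp_S$, draw a label $\iota\in\{-1,0,1\}$ with $\Pp(\iota=\pm1\mid X)=w(\pm v_S^\top X)$. Then $\Pp(\iota=\pm1)=p$. Given $\iota=\pm1$, the variable $v_S^\top X$ is distributed as $\pm Z$, and the orthogonal component of $X$ is an independent standard Gaussian. Let $\ell_-=2\ell$ if $\iota=1$, and $\ell_-=t$ otherwise. Let $\ell_+=2\ell$ if $\iota=-1$, and $\ell_+=t$ otherwise. Set
\[
Y=\begin{cases}u^\top X-\ell_-&\text{with probability }\tau,\\ u^\top X+\ell_+&\text{with probability }1-\tau.\end{cases}
\]
For a policy $(\omega,c)$, put $\Delta=\omega-u$ and $z=\Delta^\top X+c$. Its risk equals a constant plus
\[
e(\omega,c)=\E\big[\tau(-\ell_--z)_++(1-\tau)(z-\ell_+)_+\big].
\]

For $(\omega^S,0)$ we have $z=\varrho v_S^\top X$. The terms with $\ell_\pm=t$ contribute at most $ps$ in total. Since $\varrho Z\ge-\ell-s|G|$, each of the two terms with $\ell_\pm=2\ell$ also contributes at most $ps$. Hence $e(\omega^S,0)\le3ps$.

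Now let $\|\omega\|_0\le\alpha d$ and suppose that
\begin{equation}\label{eq:uncor}
|\Delta^\top v_S|\le\|\Delta\|_2/3 .
\end{equation}
The vector $\omega$ vanishes on at least $\alpha d$ coordinates, so $\|\Delta\|_2^2\ge1/(4\alpha)$. Given $\iota=\pm1$, we can write $z=c\pm(\Delta^\top v_S)Z+\sigma'G'$, where $G'\sim\cN(0,1)$ is independent of $Z$ and
\[
\sigma'\ge\tfrac{\sqrt8}3\|\Delta\|_2\ge\max\big\{2|\Delta^\top v_S|,\ 1/(3\sqrt\alpha)\big\}.
\]
By Chebyshev's inequality, $|Z|\le2$ with probability at least $3/4$. If $c\le0$, then given $\iota=1$ we have $z\le-3\ell$ with probability at least $\frac34\Phi(-9\ell\sqrt\alpha-1)$. If $c\ge0$, the same bound holds for the event $z\ge3\ell$ given $\iota=-1$. In both cases $e(\omega,c)\ge5ps$, by the choice of $s$. Thus \eqref{eq:uncor} implies $\cR(\omega,c)\ge\OPT_d+2ps>\OPT_d+\epsilon$.

\medskip\noindent\textbf{Queries Do Not Reveal $S$.}
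Let $\Pp_0$ be the same construction with $\iota$ independent of $X$ and $\Pp(\iota=\pm1)=p$. For a query $\chi$, the functions $\chi_i(x)=\E[\chi(X,Y)\mid X=x,\iota=i]$ do not depend on $S$. Since $X$ is symmetric,
\[
\E_S\chi-\E_0\chi=\E[F(X)\,\bar w(v_S^\top X)],\qquad F(x)=(\chi_1-\chi_0)(x)+(\chi_{-1}-\chi_0)(-x),
\]
and $|F|\le4$. The Hermite expansion of $\bar w$ starts at degree $m$ or later, so
\[
\big|\E[\bar w(v_S^\top X)\,\bar w(v_{S'}^\top X)]\big|\le|v_S^\top v_{S'}|^m/16 .
\]
Let $S,S'$ be independent and uniform, and let $\gamma=d^{\nu-1/2}$. We have $\varrho^2v_S^\top v_{S'}=|S\cap S'|/d-1/(2\alpha)$. Hoeffding's inequality for sampling without replacement gives $\Pp(|v_S^\top v_{S'}|>\gamma)\le\xi:=2\exp(-d^{2\nu}/2)$.

Suppose that $\E_S\chi-\E_0\chi>2\gamma^{m/2}$ for a fraction $f>0$ of the sets $S$. Averaging over these sets and applying the Cauchy--Schwarz inequality in $X$ gives $4\gamma^m\le\gamma^m+\xi/f^2$. Hence $f\le\sqrt{\xi}\,\gamma^{-m/2}$. The same holds for $-\chi$. For large $d$, the tolerance is at least $2\gamma^{m/2}$ in both regimes.

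Fix the internal randomness of the algorithm, and answer each query $\chi$ by $\E_0\chi$. The queries and the output $(\omega,c)$ then do not depend on $S$. For uniform $S$, all answers are valid for $\Pp_S$ except with probability at most $2e^{d^\nu}\sqrt\xi\,\gamma^{-m/2}=o(1)$. By symmetry $\E[v_Sv_S^\top]\preceq I/(D-1)$, so \eqref{eq:uncor} fails with probability at most $9/(D-1)$. Averaging over the internal randomness, there is a set $S$ for which the algorithm fails with probability $1-o(1)$.\qed

\end{document}
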